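# The Price of Positivity in Nonparametric Estimation of Volatility Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost when an estimator of a $p\times p$ conditional covariance matrix must be positive semidefinite. The model is a Gaussian heteroskedastic regression with $n$ observations, a regular exogenous scalar design, an unknown Lipschitz mean, and a covariance function with $\beta\ge2$ derivatives. Risk is the worst root mean squared relative error in the variance of a fixed portfolio at a given point.

Without the constraint, the minimax rate is $n^{-\beta/(2\beta+1)}$ for every $p$. With it, there are three regimes. The same rate holds for $p=O(n^{2\beta/(2\beta+1)})$. From there up to $p=n^{1-\delta}$, for any fixed $\delta>0$, we find the rate to within a logarithmic factor. It worsens polynomially in $p$, except at interior points when $\beta=2$. For $p>n$ the rate is $n^{-2/5}$ in the interior and $n^{-1/3}$ at an endpoint, whatever the value of $\beta$. In this last regime, the matrix version of the tilted estimator of Phillips and Xu (2007) is asymptotically minimax at interior points, constant included, among all positive semidefinite estimators.

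*Keywords:* Boundary bias; Conditional covariance matrix; Minimax risk; Positive semidefiniteness; Tilting; Volatility.

*JEL Classification:* C14, C58

## 1 Introduction

The most accurate smoothers use negative weights, but an estimated variance should not be negative. We study this conflict in the model
$$Y_i=m(X_i)+\Sigma^{1/2}(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $Y_i\in\mathbb R^p$ is a vector of returns, $X_i\in[0,1]$ is a state variable or rescaled time, and $m$ and $\Sigma$ are unknown. Each portfolio $w$ follows a scalar heteroskedastic regression with variance function $\sigma_w^2(t)=w^\top\Sigma(t)w$. An estimator $\hat\Sigma$ of $\Sigma(x)$ gives all portfolios non-negative variances exactly when it is positive semidefinite (psd).

For $p=1$, Fan and Yao (1998) showed that local linear smoothing of squared residuals adapts to the unknown mean, though the result can be negative. Ziegelmann (2002) and Yu and Jones (2004) restored positivity with an exponential link. Phillips and Xu (2007) instead tilted the Nadaraya–Watson weights, following Hall and Presnell (1999), and matched the local linear limit distribution at interior points. This work asks whether positivity can be had at no cost in accuracy. For one asset it can, since truncation at zero never increases the error.

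With many assets, the variances must also fit together into one matrix. Yin, Geng, Li and Wang (2010) use non-negative kernel weights. Chen and Leng (2015) smooth a Cholesky decomposition, and Chen and Leng (2016) treat high dimensions under sparsity. Within special classes of estimators, positivity is known to slow convergence. Examples are linear smoothers at a boundary (Hall and Müller, 2003), kernel estimators of long-run covariances (Andrews, 1991), and realized kernels (Barndorff-Nielsen et al., 2011). The usual escape is to compute an indefinite estimator and repair its eigenvalues (Politis, 2011; McElroy and Politis, 2022).

In quantum tomography, positivity is known to force a bias (Schwemmer et al., 2015). Minimax theory for variance estimation has concentrated on another obstacle, a rough mean (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). We know of no earlier determination of the cost of positivity over all estimators of a conditional covariance matrix.

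We judge a matrix by the criterion of the scalar literature, applied to each portfolio:
$$R(\hat\Sigma)^2=\sup_{(m,\Sigma)\in\mathcal F}\ \sup_{w\ne0}\ E\left(\frac{w^\top\hat\Sigma w}{\sigma_w^2(x)}-1\right)^2. \tag{2}$$
Here $\mathcal F$ is a class with $\beta$ derivatives, defined in Section 2.2. A linear smoother has the same risk for every $p$, so any effect of dimension on the minimax rate is due to positivity. We impose no linearity, equivariance or unbiasedness.

For Gaussian innovations and a regular design, we obtain the minimax exponent for $p=\lceil n^\gamma\rceil$ and every $\gamma\ne1$. For example, take $\beta=2$, the smoothness assumed by Phillips and Xu, and let $x$ be an endpoint. The best psd rate is $n^{-2/5}$ up to $p=n^{4/5}$. It is $p^{1/8}n^{-1/2}$, up to logarithms, between $n^{4/5}$ and $n^{1-\delta}$, and it is $n^{-1/3}$ for $p>n$. The exponent therefore jumps from $3/8$ to $1/3$ as $\gamma$ crosses one.

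We also prove a finite-sample result. When $p>n$ and the mean is known, no psd estimator has smaller risk than the best non-negatively weighted average of outer products. This gives tilting an optimality property among all estimators that return a covariance matrix.

Several ingredients are borrowed. The lower bounds expand a spiked-model likelihood ratio (see Onatski, Moreira and Hallin, 2013; Kunisky, Wein and Bandeira, 2019). The finite-sample reduction is an argument of Hunt–Stein type (see Kiefer, 1957). The intermediate estimator develops multiplicative bias correction (Linton and Nielsen, 1994), with products of scales truncated as in Robins et al. (2008). The optimal kernel shapes are classical (Fan, 1993; Cheng, Fan and Marron, 1997).

Section 2 gives the estimators and theorems, Section 3 discusses other estimators, and Section 4 tabulates examples. Section 5 summarizes, and Section 6 contains the proofs.

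## 2 Main Results

### 2.1 The estimators

Fix $x\in[0,1]$. Put $\nu=2$ if $x$ is interior and $\nu=1$ if it is an endpoint. Let $K(u)\propto(1-|u|^\nu)_+$ and $u_i=(X_i-x)/h_1$. Let $\hat r_i=Y_i-\hat m(X_i)$, where $\hat m$ is the local linear estimator with Epanechnikov kernel and bandwidth $h_2=n^{-1/3}$. The *tilted estimator* is
$$\hat\Sigma_T=\frac{\sum_i\hat q_iK(u_i)\,\hat r_i\hat r_i^\top}{\sum_i\hat q_iK(u_i)}. \tag{3}$$
At an interior point, $(\hat q_i)$ is the probability vector that maximizes $\sum_i\log q_i$ subject to $\sum_iq_iu_iK(u_i)=0$. Then $w^\top\hat\Sigma_Tw$ is the Phillips–Xu estimator for the series $w^\top Y_i$. At an endpoint all $u_i$ have the same sign, and we take $\hat q_i=1/n$.

For small $p$ we use a local polynomial estimator, replaced by zero when it is not psd.

The intermediate range needs a new estimator. It starts from a local average $A$ of outer products and corrects the bias in the form $(I+\hat G)A(I+\hat G)^\top$. The noise in $\hat G$ creates a new bias, which involves unknown traces. We add outer products, with coefficients that are positive with high probability, to raise this bias to a known form. The coefficients of $\hat G$ are chosen so that both biases cancel. The exact definition is in (13)–(15).

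### 2.2 Limit theory

**Assumption.**

(i) The $\varepsilon_i$ are independent $N(0,I_p)$ vectors.

(ii) The $X_i$ are non-random. For some continuous density $f>0$ on $[0,1]$, $\#\{i:X_i\in J\}/(n\int_Jf)\to1$ uniformly over intervals $J\subset[0,1]$ of length at least $(\log n)^2/n$.

(iii) An integer $\beta\ge2$ and $L>0$ are fixed, and $U=\{t\in[0,1]:|t-x|\le1/(2L)\}$. The class $\mathcal F$ consists of the pairs $(m,\Sigma)$ with $\Sigma(t)$ positive definite for all $t$, $m\in C^1(U)$, $\Sigma\in C^\beta(U)$, and
$$|w^\top m'(t)|\le L\sigma_w(x),\qquad |w^\top\Sigma^{(k)}(t)w|\le L\sigma_w^2(x)\qquad(t\in U,\ 1\le k\le\beta,\ w\in\mathbb R^p).$$

Part (ii) holds for the equispaced design. It also holds almost surely for independent draws from $f$. If these are independent of the innovations, our results apply conditionally on the design.

Let $R_{n,p}$ be the infimum of $R(\hat\Sigma)$ over all estimators, and $R^+_{n,p}$ the infimum over psd estimators. Let $\mathcal F_0\subset\mathcal F$ be the one-factor submodel
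$$m=0,\qquad\Sigma(t)=I+\theta(t)vv^\top,$$
where $|v|=1$, and $|\theta|\le1/2$ and $|\theta^{(k)}|\le L/2$ on $[0,1]$ for $1\le k\le\beta$. Define
$$\rho_n=n^{-\frac\beta{2\beta+1}},\qquad p^*=n^{\frac{2\beta}{2\beta+1}},\qquad r_{n,p}=\rho_n\left(\frac p{p^*}\right)^{\frac{\beta-\nu}{2\nu\beta+3\nu+1}}.$$

**Theorem 1.** *Let the Assumption hold, and fix $C_0,\delta>0$. The following statements hold for large $n$, with constants that do not depend on $n$ or $p$.*

*(i) $R_{n,p}\asymp\rho_n$ for all $p\ge1$, and $R^+_{n,p}\asymp\rho_n$ for $p\le C_0p^*$.*

*(ii) If $p^*\le p\le n$, then $R^+_{n,p}\ge c\,r_{n,p}$. If also $p\le n^{1-\delta}$, then $R^+_{n,p}\le C(\log n)^C\,r_{n,p}$.*

*(iii) If $p>n$, then $R^+_{n,p}\asymp n^{-\nu/(2\nu+1)}$.*

*The lower bounds in (i) and (ii) hold already over $\mathcal F_0$. So does the lower bound in (iii) when $p\ge n^{1+\delta}$.*

**Remarks.** When $\beta>\nu$, positivity is free, up to constants, if and only if $p=O(p^*)$. Also, $r_{n,n}$ is then polynomially smaller than $n^{-\nu/(2\nu+1)}$, so the exponent jumps near $p=n$. The last statement of the theorem shows that the cost is not caused by ill-conditioning, since all eigenvalues in $\mathcal F_0$ lie in $[1/2,3/2]$.

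The proof of (ii) explains the rate. An accurate psd estimator has effective smoothing weights that are bounded below by roughly $-1/p$. To cancel the bias $h^\nu$ of a window of width $h$, negative weights must then be spread over a width $b$ with $nb^{\nu+1}/p\approx h^\nu$. This leaves a bias $h^\nu b^{\beta-\nu}$, to be balanced against $(nh)^{-1/2}$.

For $p>n$ the risk can be found exactly. Let $\mathcal G$ be the set of positive functions $g$ on $[0,1]$ with $g(x)=1$, $g\in C^\beta(U)$, and $|g^{(k)}|\le L$ on $U$ for $1\le k\le\beta$. For $W\in\mathbb R^n$ put
$$\mathcal R(W)^2=\sup_{g\in\mathcal G}\Big\{\Big(\sum_iW_ig(X_i)-1\Big)^2+2\sum_iW_i^2g(X_i)^2\Big\}.$$
Thus $\mathcal R(W)$ is the risk of $\sum_iW_iY_iY_i^\top$ in the submodel $m=0$.

**Theorem 2.** *Let $p>n$.*

*(i) Under parts (i) and (iii) of the Assumption, for every $n$ and every design, the minimax risk of psd estimators in the submodel $m=0$ equals $\min_{W\in[0,\infty)^n}\mathcal R(W)$.*

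*(ii) Under the full Assumption, let $h_1=\{30/(L^2nf(x))\}^{1/5}$ if $\nu=2$, and $h_1=\{12/(L^2nf(x))\}^{1/3}$ if $\nu=1$. Then, uniformly in $p>n$,*
$$R^+_{n,p}\sim R(\hat\Sigma_T)\sim\frac{Lh_1^\nu}{\nu\sqrt{2\nu+1}}.$$

The same asymptotic risk applies when the mean is known, so (3) adapts fully to a Lipschitz mean. Phillips and Xu obtain bias of order $h_1^2$ at distance $ch_1$ from an endpoint, for $c>0$. Theorem 2 shows that at the endpoint itself, when $p>n$, no psd procedure can deliver the corresponding $n^{-2/5}$ rate.

## 3 Other Estimators

The lower bounds cover every method with psd output, including Cholesky and matrix-exponential parametrizations, shrinkage and eigenvalue repair. The scalar estimators of Ziegelmann and of Yu and Jones can be applied portfolio by portfolio, but the results need not form a quadratic form in $w$.

Setting negative eigenvalues to zero at most doubles the error in operator or Frobenius norm. Under (2) it can destroy consistency. Let $S=\sum_iW_iY_iY_i^\top$ have $n_-\le p$ negative weights, and take $m=0$ and $\Sigma=I$. Let $\Pi$ project onto the orthogonal complement of the negatively weighted observations. The positive part $S_+$ satisfies $\operatorname{tr}S_+\ge\operatorname{tr}(\Pi S)$, so
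$$R(S_+)\ \ge\ p^{-1}E\operatorname{tr}S_+-1\ \ge\ (1-n_-/p)\sum_i(W_i)_+-1.$$
For a higher-order or boundary kernel with bandwidth $h$, the sum tends to a constant larger than one. The repaired estimator is therefore inconsistent once $p/(nh)\to\infty$. At the usual optimal bandwidth, this happens as soon as $p/p^*\to\infty$.

## 4 Examples

Write $p=\lceil n^\gamma\rceil$ and $R^+_{n,p}=n^{-e+o(1)}$. The table gives the exponent $e$ implied by Theorem 1. No simulation is involved.

| Case | $\gamma\le\frac{2\beta}{2\beta+1}$ | $\frac{2\beta}{2\beta+1}<\gamma<1$ | Limit as $\gamma\uparrow1$ | $\gamma>1$ |
|---|---|---|---|---|
| Endpoint, $\beta=2$ | $2/5$ | $(4-\gamma)/8$ | $3/8$ | $1/3$ |
| Interior, $\beta=2$ | $2/5$ | $2/5$ | $2/5$ | $2/5$ |
| Interior, $\beta=4$ | $4/9$ | $(12-2\gamma)/23$ | $10/23$ | $2/5$ |

Without the constraint, the first column of exponents applies for all $\gamma$.

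## 5 Summary

Under the Assumption, positivity is free while the number of assets is at most of the order of the optimal local sample size $p^*$. Beyond that it has a polynomial price whenever $\beta>\nu$. With more assets than observations, smoothness beyond order $\nu$ does not improve the rate, and (3) is asymptotically minimax among psd estimators.

Some questions remain. We have not removed the logarithmic factor in Theorem 1(ii), or located the jump within the range $n^{1-o(1)}\le p\le n$. The intermediate estimator is a theoretical construction. Non-Gaussian innovations and autoregressive designs are not treated.

## 6 Appendix

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. The class $\mathcal F$ and the loss are invariant under invertible linear maps of the returns. Three standard facts are used.

**(F1)** For polynomials of bounded degree in Gaussian variables, all $L^q$ norms with $1\le q<\infty$ are equivalent. The constants do not depend on the number of variables (Janson, 1997, Theorem 5.10).

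**(F2)** Let $Z_i\sim N(0,\Sigma_i)$ be at most $Cn_0$ independent $p$-vectors with $\|\Sigma_i\|\le C$, and let $|W_i|\le C/n_0$. By Bernstein's inequality on a $1/4$-net (Vershynin, 2018, Chapter 4),
$$\Pr\Big(\Big\|\sum_iW_i(Z_iZ_i^\top-\Sigma_i)\Big\|>y\Big)\le2\cdot9^pe^{-cn_0y^2},\qquad0<y\le1.$$

**(F3)** Form differences $Z_i=(Y-Y')/\sqrt2$ from disjoint pairs of observations whose design points lie in $U$, at most $\ell$ apart, with $n\ell^2\le1$. Each $EZ_i$ has Mahalanobis length at most $C\ell$. Their likelihood ratio against $m=0$ therefore has bounded second moment. By Cauchy–Schwarz, the $L^2$ norm of any function of the $Z_i$ is at most $C$ times its $L^4$ norm under $m=0$.

Throughout, $\chi$ is a smooth even function with $0\le\chi\le1$, $\chi(0)=1$ and support in $[-1,1]$.

### Proof of Theorem 1(i)

Compare $\theta=0$ with $\theta(t)=c\rho_n\chi(n^{1/(2\beta+1)}(t-x))$ in $\mathcal F_0$, for a fixed $v$. The Kullback–Leibler divergence is bounded. The two-point method (Tsybakov, 2009, Chapter 2) gives $R_{n,p}\ge c\rho_n$.

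For the upper bound, pair consecutive design points within $h_0=C_1n^{-1/(2\beta+1)}$ of $x$, and form their differences $Z_i$. The gaps are at most $(\log n)^2/n$. Let $W_i$ be local polynomial weights of degree $\beta-1$ on these pairs. By Assumption (ii), $|W_i|\le C/(nh_0)$. Put $S=\sum_iW_iZ_iZ_i^\top$.

By (F3) and invariance, it suffices to bound $L^4$ errors when $m=0$ and $\Sigma(x)=I$. Then $\|ES-I\|\le Ch_0^\beta+C(\log n)^2/n$, and $\operatorname{Var}(w^\top Sw)\le C/(nh_0)$ for unit $w$. With (F1), this gives $R(S)\le C\rho_n$ for all $p$.

If $p\le C_0p^*$ and $C_1$ is large, (F2) shows that $S$ is psd except with probability $2e^{-cp^*}$. Replacing $S$ by zero on that event preserves the rate. ∎

### A lemma for the lower bounds

Let $v$ be uniform on the unit sphere. Write $E_0$ for expectation under $m=0$, $\Sigma=I$, and $E_{\theta,v}$ for expectation under $m=0$, $\Sigma=I+\theta vv^\top$. For symmetric $S$ and $S'$,
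$$E_v(v^\top Sv)(v^\top S'v)=\frac{2\operatorname{tr}(SS')+\operatorname{tr}S\operatorname{tr}S'}{p(p+2)}. \tag{4}$$

Suppose that a psd estimator $\hat\Sigma$ has risk $\epsilon\le1$ over $\mathcal F_0$. Put $\bar\sigma=\operatorname{tr}\hat\Sigma/p$. Averaging the risk at $\Sigma=I$ over $v$ gives
$$E_0(\bar\sigma-1)^2\le\epsilon^2,\qquad E_0\|\hat\Sigma-I\|_F^2\le p(p+2)\epsilon^2/2. \tag{5}$$
Define the *effective weights*
$$W_i=\tfrac12E_vE_0\big[v^\top\hat\Sigma v\,\{(v^\top Y_i)^2-1\}\big].$$

**Lemma 1.** *(a) We have $\sum_iW_i^2\le\epsilon^2$. Also $W_i\ge-2/p+e_i$, for numbers $e_i$ with $\sum_ie_i^2\le\epsilon^2/p$.*

*(b) Fix $C_2,\delta'>0$. Let $\|\theta\|_{C^\beta[0,1]}\le C_2$, and suppose that $\theta_i=\theta(X_i)$ satisfy $\max_i|\theta_i|<1$ and $\sum_i\theta_i^2\le p^{1-\delta'}$. Then, for large $p$,*
$$\big|E_vE_{\theta,v}(v^\top\hat\Sigma v)-1-\theta(x)\big|+\Big|\sum_iW_i\theta_i-\theta(x)\Big|\le C(\epsilon+1/p).$$

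In (b), $\theta$ need not satisfy the bounds that define $\mathcal F_0$.

**Proof.** (a) For fixed $v$, the variables $\{(v^\top Y_i)^2-1\}/\sqrt2$ are centered and orthonormal. The inequalities of Bessel and Jensen give the first claim.

By (4) and $Y_i^\top\hat\Sigma Y_i\ge0$,
$$W_i\ge\frac{E_0[\bar\sigma(|Y_i|^2-p-2)]}{2(p+2)}=-\frac{E_0\bar\sigma}{p+2}+e_i,\qquad e_i=\frac{E_0[(\bar\sigma-1)(|Y_i|^2-p)]}{2(p+2)}.$$
Now apply (5), and Bessel's inequality for the orthonormal variables $(|Y_i|^2-p)/\sqrt{2p}$.

(b) Put $F(z)=E_vE_{z\theta,v}(v^\top\hat\Sigma v)$ for $|z|\le1$. We show that $F$ is very close to a polynomial of bounded degree. The likelihood ratio has the $L^2$ Hermite expansion
$$\mathcal L_{z\theta,v}=\prod_i\sum_{k\ge0}\frac{(z\theta_i)^k}{2^kk!}\mathrm{He}_{2k}(v^\top Y_i).$$
Hence $E_v[vv^\top\mathcal L_{z\theta,v}]=\sum_kz^kR_k$, where $R_k$ lies in the Gaussian chaos of order $2k$. So $F(z)=\sum_kF_kz^k$ with $F_k=E_0\operatorname{tr}(\hat\Sigma R_k)$, and $F_1=\sum_iW_i\theta_i$.

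Let $\varrho=v^\top v'$ for an independent copy $v'$, so that $\varrho^2\sim\mathrm{Beta}(1/2,(p-1)/2)$. Hermite orthogonality shows that $E_0\|R_k\|_F^2$ equals $E\varrho^{2k+2}$ times the coefficient of $y^k$ in $\prod_i(1-y\theta_i^2)^{-1/2}$.

Put $V=p^{1-\delta'}$. Comparing the series of the logarithms shows that this product is dominated coefficientwise by $(1-y)^{-V/2}$. In terms of rising factorials,
$$E_0\|R_k\|_F^2\le\frac{(1/2)_{k+1}}{(p/2)_{k+1}}\frac{(V/2)_k}{k!}\le\frac{k+1}p\,\frac{(V/2)_k}{(p/2+1)_k}=\frac{k+1}p\,E\zeta^k,$$
where $\zeta\sim\mathrm{Beta}(V/2,\ p/2+1-V/2)$. For fixed $k_1$, it follows that
$$\sum_{k>k_1}E_0\|R_k\|_F^2\le\frac{k_1+2}p\,E\frac{\zeta^{k_1+1}}{(1-\zeta)^2}\le\frac Cp\Big(\frac Vp\Big)^{k_1+1}.$$

Choose $k_1\ge1$ with $\delta'(k_1+1)>3$. By (5), $E_0\|\hat\Sigma\|_F^2\le Cp^2$. Cauchy–Schwarz then gives $|F(z)-\sum_{k\le k_1}F_kz^k|\le1/p$ on $[-1,1]$.

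For $|z|\le z_0$, where $z_0>0$ depends only on $C_2$ and $L$, the model $(z\theta,v)$ belongs to $\mathcal F_0$. There $|F(z)-1-z\theta(x)|\le3\epsilon/2$. Thus the polynomial $\sum_{k\le k_1}F_kz^k-1-z\theta(x)$ is $O(\epsilon+1/p)$ on a fixed interval, and so are all its coefficients. Its linear coefficient and its value at $z=1$ give the two bounds. ∎

### Proof of Theorem 1(ii): lower bound

Write $r=r_{n,p}$, $h=1/(nr^2)$ and $b=(h^\nu p/n)^{1/(\nu+1)}$. For $p^*\le p\le n$, direct calculation gives
$$r=h^\nu b^{\beta-\nu},\qquad nb^{\beta+1}=pr,\qquad n^{-1/3}\le h\le b\le p/n,\qquad n^{-1/2}\le r\le n^{-1/3}. \tag{6}$$
For a small constant $\kappa\in(0,1)$, take
$$\theta(t)=b^{\beta-\nu}\,(h^\nu-|t-x|^\nu)\,\chi\{(t-x)/(\kappa b)\}.$$
Since $|t-x|^\nu$ is a polynomial on $[0,1]$, the $C^\beta$ norm of $\theta$ is bounded by a constant depending on $\kappa$. Also $\theta(x)=r$, $\max_i|\theta_i|<1$, and $\sum_i\theta_i^2\le Cnb^{2\beta+1}\le Cp^{2/3}$. So Lemma 1(b) applies.

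The positive part of $\theta$ is at most $r$ and vanishes when $|t-x|>h$. Hence $\sum_i(\theta_i)_+^2\le Cnhr^2=C$. The negative part satisfies $\sum_i(\theta_i)_-\le C\kappa^\nu nb^{\beta+1}=C\kappa^\nu pr$, with $C$ independent of $\kappa$. Lemma 1 yields
$$r-C_\kappa(\epsilon+1/p)\le\sum_iW_i\theta_i\le C\epsilon+C\kappa^\nu r+\epsilon\Big(\sum_i\theta_i^2/p\Big)^{1/2}.$$
Choose $\kappa$ with $C\kappa^\nu\le1/2$. Since $1/p\le\rho_n^2=o(r)$, we obtain $\epsilon\ge cr$. ∎

### Proof of Theorem 1(ii): upper bound

Translate, and reflect if necessary, so that $x=0$. Let $D=[-1,1]$ in the interior case and $D=[0,1]$ at an endpoint. Let $d_k$ be the average of $t^k$ over $D$, so that $d_k=0$ for $1\le k<\nu$. With $r,h,b$ as in (6), set
$$k_0=\lceil3/\delta\rceil,\quad N=\frac n{(\log n)^{k_0+2}},\quad\lambda=(\log n)^{2k_0+4},\quad H=\frac{\lambda p}n,\quad\bar b=\lambda b,$$
$$\bar r=h^\nu\bar b^{\beta-\nu},\qquad\xi=(Nh)^{-1/2},\qquad\eta=(h/\bar b)^\nu H/\bar b=\lambda^{-\nu}.$$
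Then $h\le\bar b\le H\le n^{-\delta/3}$ and $p/(NH)\to0$. Write $\lessapprox$ for an inequality up to a constant times a power of $\log n$. In this notation, $\bar r+\xi\lessapprox r$.

**Step 1. Subsamples and whitening.** Cover $n^{-\delta/3}D$ by consecutive cells of length $1/N$, starting at zero. Each contains at least $c(\log n)^{k_0+2}$ design points. We can therefore form the $O((\log n)^{k_0})$ disjoint subsamples needed below, each with one difference $Z_i$ from every cell $i$. By (F3), it suffices to bound the $L^4$ error when $m=0$. Write $\Sigma_i=EZ_iZ_i^\top$.

Within a given subsample, let $\hat S_\tau$ be the average of $Z_iZ_i^\top$ over the cells meeting $\tau D$. Use one subsample for the pilot $S_0=\hat S_{n^{-\delta/3}}$. By (F2),
$$\|S_0^{-1/2}\Sigma(0)S_0^{-1/2}-I\|\le n^{-\delta/4} \tag{7}$$
except with probability $e^{-p}$.

Multiply all other differences by $S_0^{-1/2}$, and condition on a pilot satisfying (7). From now on $\Sigma$ and $\Sigma_i$ denote whitened covariances. Then $\Theta=\Sigma-I$ satisfies $\|\Theta\|\le Cn^{-\delta/4}$ and $\|\Theta^{(k)}\|\le2L$ on $HD$, for $1\le k\le\beta$. Let $\bar\Sigma_\tau$ be the average of $\Sigma(t)$ over $\tau D$.

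**Step 2. A multiscale expansion.** Let $\mathcal S$ be the set of scales $H2^{-l}$, $l\ge0$, that are at least $\bar b$. Let $P_s$ be entrywise least squares projection onto polynomials of degree below $\beta$ on $sD$. Define symmetric matrices $\Delta_{s,k}$, for $s\in\mathcal S$ and $0\le k<\beta$, by
$$P_H\Theta(t)=\sum_k\Delta_{H,k}(t/H)^k,\qquad(P_s-P_{2s})\Theta(t)=\sum_k\Delta_{s,k}(t/s)^k\quad(s<H).$$

Call $a=(s,k)$ a *letter*. There are $O(\log n)$ letters. We have $\Delta_a=\int\phi_a\Theta$ for a known function $\phi_a$, bounded by $C/s$ and supported on $s^+D$, where $s^+=\min(2s,H)$. Every letter satisfies $\|\Delta_a\|\le n^{-\delta/5}$. By Taylor's theorem, $\|\Delta_a\|\le Cs^\beta$ when $s<H$.

For a word $u=a_1\cdots a_k$ with scales $s_1,\dots,s_k$, put
$$\omega(u)=(h/s_1)^\nu,\qquad\Lambda_j(u)=\prod_{l\ge j}(H/s_l),\qquad\Lambda(u)=\Lambda_1(u),\qquad u_{<j}=a_1\cdots a_{j-1}.$$
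Empty products equal one. *Retain* $u$ if $1\le k\le k_0$ and $\Lambda(u)\le H/\bar b$. Retained words satisfy $\omega(u)\Lambda(u)\le\eta$.

Every other non-empty word satisfies $\|\Delta_{a_1}\cdots\Delta_{a_k}\|\le C\bar b^\beta$. Indeed, if $k>k_0$, the norm is at most $n^{-3/5}\le r\le\bar b^\beta$. If $\Lambda(u)>H/\bar b$, there are $j\ge1$ letters with $s<H$, and the norm is at most $(CH^\beta)^j\Lambda(u)^{-\beta}\le C\bar b^\beta$.

We work with formal polynomials $F=\sum_uF_uu$ in non-commuting letters. Let $F^*$ reverse each word, let $F(\Delta)$ substitute the matrices for the letters, and let $\pi F$ keep only the retained words. Put $|F|_1=\sum|F_u|$. If $F$ has no constant term, put $|F|_\omega=\sum|F_u|/\omega(u)$. For such $F$ and any $F'$,
$$|FF'|_\omega\le|F|_\omega|F'|_1,\qquad|F|_1\le(h/\bar b)^\nu|F|_\omega\le\eta|F|_\omega,\qquad\|(F-\pi F)(\Delta)\|\le C\bar r|F|_\omega. \tag{8}$$

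Define, for $\tau\in\mathcal S$,
$$T=\sum_s(s,0),\qquad B=\sum_s\sum_{k\ge\nu}d_k(h/s)^k\,(s,k),\qquad J_\tau=\sum_{s\ge\tau}\sum_{k\ge\nu}d_k(\tau/s)^k\,(s,k)-\sum_{s<\tau}(s,0).$$
Then $|T|_1$, $|B|_\omega$ and $|J_\tau|_1$ are $O(\log n)$, and $|J_\tau|_\omega\le C(\tau/h)^\nu\log n$. With errors in operator norm,
$$\bar\Sigma_\tau=(1+T+J_\tau)(\Delta),\qquad\Sigma(0)=(1+T)(\Delta)+O(\bar b^\beta),\qquad\bar\Sigma_h=\Sigma(0)+B(\Delta)+O(\bar r). \tag{9}$$

The first identity holds because $P_\tau$ preserves the average over $\tau D$. For the other two, let $s_*<2\bar b$ be the finest scale. The polynomial $P_{s_*}\Theta$ differs from the Taylor polynomial of degree $\beta-1$ of $\Theta$ by $\sum_kO(s_*^\beta)(t/s_*)^k$. Evaluating at zero gives the second identity. Averaging over $hD$ and subtracting the value at zero removes the terms with $k<\nu$. The remaining error is $O(h^\nu s_*^{\beta-\nu}+h^\beta)=O(\bar r)$.

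**Step 3. The coefficients.** Put $\Gamma=1+T+B$. For $G=\sum_uc_uu$, summed over retained words, define
$$Q(G)=G\Gamma G^*+\sum_uc_u^2\Big\{\Lambda(u)J_{s_1^+}+\sum_{j=2}^{k}\Lambda_j(u)\,u_{<j}(1+T+J_{s_j^+})u_{<j}^*\Big\}, \tag{10}$$
where $k$ is the length of $u$. The expression in braces has $\omega$-norm at most $C\Lambda(u)\log n/\omega(u)$. By (8) and $\omega\Lambda\le\eta$, we get $|Q(G)|_\omega\le C\eta\log n\,|G|_\omega^2$.

Consider the continuous map
$$G\mapsto-\tfrac12\pi\Big[(B+Q(G))\sum_{j=0}^{k_0}(1-\Gamma)^j\Big].$$
On the finite-dimensional ball $|G|_\omega\le(\log n)^{k_0+2}$, we have $\eta|G|_\omega^2\le1$. The image therefore has norm $O((\log n)^{k_0+1})$, and the ball is mapped into itself. Let $G$ be a fixed point, which exists by Brouwer's theorem. It depends neither on the data nor on $\Sigma$, and
$$\sum_u|c_u|\Lambda(u)\le\eta|G|_\omega\le1. \tag{11}$$

Extending a discarded word on the right gives a discarded word, and all words in $(1-\Gamma)^{k_0+1}$ are too long to be retained. Multiplying the fixed point equation on the right by $\Gamma$ thus shows that $\Psi=G\Gamma+\tfrac12(B+Q(G))$ satisfies $\pi\Psi=0$. By (8),
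$$\|\Psi(\Delta)\|\lessapprox\bar r. \tag{12}$$

**Step 4. The estimator.** Use one subsample for $A=\hat S_h$. Use a separate subsample for each position $j$ of each retained word $u=a_1\cdots a_k$. On that subsample, let $\phi_i$ be the integral of $\phi_{a_j}$ over cell $i$, and define
$$\hat\Delta_j=\sum_i\phi_i(Z_iZ_i^\top-I),\qquad\mathcal K_j(M)=\hat\Delta_jM\hat\Delta_j-\sum_i\phi_i^2(Z_i^\top MZ_i)Z_iZ_i^\top. \tag{13}$$
Starting from $M^u_{k+1}=A$, put
$$M^u_j=\mathcal K_j(M^u_{j+1})+\Lambda_j(u)\hat S_{s_j^+}, \tag{14}$$
with $\hat S_{s_j^+}$ computed on the same subsample as $\hat\Delta_j$. Let $\hat u=\hat\Delta_1\cdots\hat\Delta_k$, $\hat G=\sum c_u\hat u$ and $\mu=\sum c_u^2\Lambda(u)$. Set
$$\tilde\Sigma=\frac1{1+\mu}\Big[(I+\hat G)A(I+\hat G)^\top+\sum_uc_u^2(M_1^u-\hat uA\hat u^\top)\Big]. \tag{15}$$
The estimator is $S_0^{1/2}\tilde\Sigma S_0^{1/2}$ if $0\preceq\tilde\Sigma\preceq nI$, and zero otherwise.

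Define the deterministic counterparts
$$\bar M^u_{k+1}=\bar\Sigma_h,\qquad\bar M^u_j=\Delta_{a_j}\bar M^u_{j+1}\Delta_{a_j}+\Lambda_j(u)\bar\Sigma_{s_j^+}.$$
They satisfy $\|\bar M_j^u\|\le C\Lambda_j(u)$. Let $\bar M$ be the bracket in (15) with $\hat u$, $A$ and $M_1^u$ replaced by $u(\Delta)$, $\bar\Sigma_h$ and $\bar M_1^u$.

Unroll the recursion and substitute (9) and (10). Since $\mu\le|G|_1\le1$, this gives
$$\bar M=(1+\mu)\Sigma(0)+\Psi(\Delta)+\Psi(\Delta)^\top+O(\bar r+|G|_1\bar b^\beta).$$
By (8), $|G|_1\bar b^\beta\le|G|_\omega\bar r$. So (12) yields
$$\|\bar M/(1+\mu)-\Sigma(0)\|\lessapprox r. \tag{16}$$

**Step 5. Fluctuations.** For a random matrix put $\|M\|_\circ=\sup_{|z|=|z'|=1}\|z^\top Mz'\|_2$. For symmetric $M$, polarization shows that it is enough to take $z=z'$.

Fix a position with letter $a$ and scale $s$, and drop its index. We have
$$\sum|\phi_i|\le C,\qquad\sum\phi_i^2\le\frac C{Ns}\le C\xi^2,\qquad p\sum\phi_i^2\le\frac{CH}s.$$
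The Lipschitz property gives $\|E\hat\Delta-\Delta_a\|\le C/N$ and $\|E\hat S_\tau-\bar\Sigma_\tau\|\le C/(N\tau)$. For a unit vector $z$, the vectors $V_i=Z_iZ_i^\top z$ have bounded means, and their covariance matrices are bounded in operator norm. Therefore, for $h\le\tau\le H$,
$$\|\hat\Delta-\Delta_a\|_\circ+\|\hat S_\tau-\bar\Sigma_\tau\|_\circ\le C\xi,\qquad E|\hat\Delta z|^2\le CH/s. \tag{17}$$

Let $M$ be deterministic and symmetric, and put $\iota=\sum\phi_i$. The subtraction in (13) removes the diagonal terms:
$$z^\top\mathcal K(M)z=\sum_{i\ne l}\phi_i\phi_lV_i^\top MV_l-2\iota\sum_i\phi_iz^\top MV_i+\iota^2z^\top Mz.$$
The mean of this expression is $z^\top\Delta_aM\Delta_az+O(\xi^2\|M\|)$. In its Hoeffding decomposition, the linear part has variance at most $C\|M\|^2\sum\phi_i^2$. The degenerate part has variance at most $Cp\|M\|^2(\sum\phi_i^2)^2$. Hence
$$\|\mathcal K(M)-\Delta_aM\Delta_a\|_\circ\le C\xi(H/s)\|M\|. \tag{18}$$

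Now let $M$ be random, symmetric and independent of this subsample. Conditionally on the subsample, the $L^2$ norm of $z^\top\mathcal K(M)z$ is at most
$$\|M\|_\circ\Big(|\hat\Delta z|^2+\sum_i\phi_i^2|Z_i|^2(z^\top Z_i)^2\Big).$$
The second factor is a non-negative polynomial of degree four, with mean at most $CH/s$. By (F1), $\|\mathcal K(M)\|_\circ\le C(H/s)\|M\|_\circ$. Apply this bound to $M^u_{j+1}-\bar M^u_{j+1}$, and apply (18) to $\bar M^u_{j+1}$. With (17), backward induction gives
$$\|M_j^u-\bar M_j^u\|_\circ\le C\xi\Lambda_j(u). \tag{19}$$

For distinct words $u$ and $u'$, one of which may be empty, all factors of $\hat uA\hat u'^\top$ are independent. Replace $A$ by $\bar\Sigma_h$ first, and then replace the other factors one at a time. Iterating the last bound in (17) controls the random vectors multiplying each difference. We obtain
$$\|\hat uA\hat u'^\top-u(\Delta)\bar\Sigma_hu'(\Delta)^\top\|_\circ\le C\xi\Lambda(u)\Lambda(u').$$
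In (15), the terms with $u=u'$ are exactly $A$ and the $c_u^2M_1^u$. Summing by (11) gives $\|(1+\mu)\tilde\Sigma-\bar M\|_\circ\le C\xi$. With (16) and (F1), for each fixed $q$,
$$\sup_{|z|=1}\|z^\top(\tilde\Sigma-\Sigma(0))z\|_q\lessapprox r. \tag{20}$$

**Step 6. Positivity.** Let $n_j\le CNs_j$ be the number of cells meeting $s_j^+D$. By (14),
$$M_j^u-\hat\Delta_jM_{j+1}^u\hat\Delta_j=\sum_i\Big\{\frac{\Lambda_j(u)}{n_j}-\phi_i^2Z_i^\top M^u_{j+1}Z_i\Big\}Z_iZ_i^\top. \tag{21}$$
Here $Z_i$ is independent of $M_{j+1}^u$, and $\xi\le n^{-1/4}$. Apply (19), (F1) and Markov's inequality with a high moment. Except with probability $O(n^{-10})$, simultaneously for all $u$, $j$ and $i$,
$$|Z_i|^2\le Cp,\qquad Z_i^\top M^u_{j+1}Z_i\le C\Lambda_{j+1}(u)|Z_i|^2.$$
On this event, the subtracted term in the braces of (21) is at most
$$\frac{C\Lambda_{j+1}(u)\,p}{(Ns_j)^2}=\frac{C\Lambda_j(u)}{Ns_j}\cdot\frac p{NH}=o\Big(\frac{\Lambda_j(u)}{n_j}\Big).$$
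So every matrix (21) is psd. By iteration, $M_1^u\succeq\hat uA\hat u^\top$, and hence $\tilde\Sigma\succeq0$.

By (20), all diagonal entries of $\tilde\Sigma$ are also at most 2, except with probability $O(n^{-10})$. On the intersection of these events, $\tilde\Sigma\preceq2pI\preceq nI$. The truncation therefore adds a negligible amount to (20).

Finally, when (7) fails, the relative error is at most $1+n\,w^\top S_0w/\sigma_w^2(x)$ in the original coordinates. This has $L^8$ norm $O(n)$, and the event has probability at most $e^{-p}$. The $L^4$ error is thus $\lessapprox r$, as required. ∎

### Proof of Theorem 1(iii)

The rate over $\mathcal F$ follows from Theorem 2, whose proof does not use Theorem 1. It remains to prove the lower bound over $\mathcal F_0$ for $p\ge n^{1+\delta}$.

Put $h=n^{-1/(2\nu+1)}$, and suppose that $\epsilon\le c_0h^\nu$ for a small constant $c_0$. Take
$$\theta(t)=-1+\tfrac12\big(n^{-1}+|t-x|^\nu\big).$$
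Then $-1<\theta\le0$ and $\sum\theta_i^2\le n\le p^{1/(1+\delta)}$. Lemma 1(b) gives
$$F:=E_vE_{\theta,v}(v^\top\hat\Sigma v)\le C(\epsilon+1/n). \tag{22}$$

We now bound $F$ from below. Let $\ell=E_v\mathcal L_{\theta,v}$. Then $F=E_0[\ell\operatorname{tr}(\hat\Sigma\,\Omega)]$, where $\Omega$ is the posterior mean of $vv^\top$. The posterior density on the sphere is proportional to $\exp(-v^\top Mv/2)$, with
$$M=\sum_i\{(1+\theta_i)^{-1}-1\}Y_iY_i^\top\succeq0.$$

In an eigenbasis $(\mathbf e_j)$ of $M$, with eigenvalues $\mu_j$, symmetry makes $\Omega$ diagonal. The tangent field $v_j\mathbf e_j-v_j^2v$ has spherical divergence $1-pv_j^2$. Integration by parts gives
$$1-p\Omega_{jj}=E[v_j^2(\mu_j-v^\top Mv)\mid Y]\le\mu_j\Omega_{jj}.$$
Thus $\Omega\succeq(pI+M)^{-1}$.

Let $k\le Cnh$ be the number of design points within $h$ of $x$. The other terms of $M$ have coefficients at most $2h^{-\nu}$. By (F2), with the roles of $n$ and $p$ exchanged, $\|\sum Y_iY_i^\top\|\le2p$ with null probability tending to one. On that event, all but $k$ eigenvalues of $M$ are at most $4ph^{-\nu}$. If $\Pi$ projects onto its $k$ leading eigenvectors, then
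$$\Omega\succeq\frac{h^\nu}{5p}(I-\Pi).$$

Moreover,
$$\operatorname{tr}\{\hat\Sigma(I-\Pi)\}\ge p\bar\sigma-k-\sqrt k\,\|\hat\Sigma-I\|_F.$$
We have $\sqrt k\,\epsilon\le Cc_0$ and $k=o(p)$. By (5), the right side exceeds $p/2$ with null probability at least $3/4$ when $c_0$ is small.

Finally, $E_0\ell=1$ and $E_0\ell^2\le E(1-\varrho^2)^{-n/2}\to1$, because $n/p\to0$. So $\ell\to1$ in null probability. Together these facts give $F\ge ch^\nu$, and (22) implies $\epsilon\ge c'h^\nu$. ∎

### Proof of Theorem 2

(i) Non-negative weights give psd estimators. It therefore suffices to show that a psd estimator with finite risk $R$ at $m=0$ yields some $W\ge0$ with $\mathcal R(W)\le R$.

Fix $g\in\mathcal G$, $\alpha\in\mathbb R^n$ and $\kappa\ge1$. Let $Z$ and $Z'$ be standard Gaussian matrices of sizes $n\times n$ and $n\times(p-n-1)$. Let $y\sim N(0,\operatorname{diag}g(X_i))$, with all three independent. Take the data matrix, with rows $Y_i^\top$, to be
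$$[\,Z,\ Z',\ Z\alpha+\kappa y\,].$$
Every portfolio variance has the form $a+a'g(t)$ with $a,a'\ge0$, so this model belongs to $\mathcal F$. The portfolio $w=(-\alpha,0,1)/\kappa$ has returns $y$, and $\sigma_w^2(x)=1$.

Observing the data is equivalent to observing $(Z,Z',\zeta)$, where $\zeta=\alpha+\kappa Z^{-1}y$. Since $w=(Z^{-1}y-\zeta/\kappa,\,0,\,1/\kappa)$, we can write
$$w^\top\hat\Sigma w=\tilde y^\top Q(Z,Z',\zeta)\,\tilde y,\qquad\tilde y=(y,1/\kappa).$$
The function $Q$ takes psd values and does not depend on $(g,\alpha,\kappa)$. For $M\ge1$ and a deterministic matrix $Q$, put
$$\psi_M(Q;g,\kappa)=E\big[(\tilde y^\top Q\tilde y-1)^2\,1\{|y|\le M\}\big].$$

Let $\kappa\le M$. Average the risk over $\alpha$ uniform on the centered ball of radius $M^4+M^3$. Given $(Z,Z',y)$ with $\|Z^{-1}\|\le M$ and $|y|\le M$, the vector $\zeta$ is uniform on a ball that contains the centered ball of radius $M^4$. Hence
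$$R^2\ge c_M\,E\psi_M(Q_M;g,\kappa),\qquad c_M=(1+1/M)^{-n}\Pr(\|Z^{-1}\|\le M).$$
Here $Q_M=Q(Z,Z',\zeta^*)$, with $Z$ conditioned on $\|Z^{-1}\|\le M$ and $\zeta^*$ independent and uniform on the smaller ball. The law of $Q_M$ does not depend on $(g,\kappa)$, and $c_M\to1$ as $M\to\infty$.

The quadratic function $\psi_1(\cdot;1,1)$ is coercive on symmetric matrices, and $\psi_M\ge\psi_1$. So the means $EQ_M$ exist and are bounded. Let $\bar Q\succeq0$ be a limit point. Jensen's inequality and monotonicity in $M$ give $\psi_M(\bar Q;g,\kappa)\le R^2$ for all $M$, $g$ and $\kappa$.

Let $M\to\infty$ and then $\kappa\to\infty$. With $A$ the leading $n\times n$ block of $\bar Q$,
$$R^2\ge E(y^\top Ay-1)^2=\Big(\sum_iA_{ii}g(X_i)-1\Big)^2+2\sum_{i,j}A_{ij}^2g(X_i)g(X_j).$$
Drop the off-diagonal terms and take $W_i=A_{ii}\ge0$. The minimum over $W$ is attained, since $\mathcal R$ is lower semicontinuous and coercive.

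(ii) Put $a=Lh_1^\nu/\nu$ and $\psi(t)=(L/\nu)\min\{|t-x|,1/(2L)\}^\nu$. Both $1+\psi$ and $1-\psi$ belong to $\mathcal G$. Averaging their squared risks gives
$$\mathcal R(W)^2\ge\Big(\sum W_i-1\Big)^2+\Big(\sum W_i\psi(X_i)\Big)^2+2\sum W_i^2.$$
For $W\ge0$, Cauchy–Schwarz then yields
$$a\{1-\mathcal R(W)\}\le\sum W_i\psi(X_i)+\sum W_i\{a-\psi(X_i)\}_+\le\mathcal R(W)\Big(1+\tfrac12\sum\{a-\psi(X_i)\}_+^2\Big)^{1/2}.$$
By Assumption (ii) and the choice of $h_1$, the last sum converges to $4\nu$. Part (i) now gives $R^+_{n,p}\ge(1+o(1))\,a/\sqrt{2\nu+1}$.

For the upper bound, let $W_i$ be the normalized weights in (3). At an interior point, $\hat q_i\propto\{1+\lambda u_iK(u_i)\}^{-1}$, where $\lambda$ is the root of
$$(nh_1)^{-1}\sum_i\frac{u_iK(u_i)}{1+\lambda u_iK(u_i)}=0.$$
The left side tends to zero at $\lambda=0$, and its derivative is at most $-c$ near zero. So $\lambda\to0$. Normalize $K$ to integrate to one over $[-1,1]$ in the interior case, and over the relevant half of that interval at an endpoint. In both cases,
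$$W_i=(1+o(1))\,K(u_i)/\{nh_1f(x)\}.$$

Scale $w$ so that $\sigma_w(x)=1$, and put $e_i=w^\top(Y_i-m(X_i))$. By Taylor's theorem, and the tilting constraint when $\nu=2$, the absolute bias of $\sum W_ie_i^2$ is at most
$$(L/\nu)\sum W_i|X_i-x|^\nu\sim a/(2\nu+1).$$
Its variance is $(2+o(1))\sum W_i^2\sim2\nu a^2/(2\nu+1)^2$. Its mean squared error is thus at most $(1+o(1))\,a^2/(2\nu+1)$.

It remains to account for the residuals. Write $w^\top\hat r_i=e_i-\zeta_i$, where $\zeta_i=b_i+\sum_jS_{ij}e_j$ and $S_{ij}$ are the local linear weights. Assumption (ii) gives $|S_{ij}|\le C(nh_2)^{-1}1\{|X_i-X_j|\le h_2\}$, and the Lipschitz condition gives $|b_i|\le Ch_2$. The moment formulas for Gaussian quadratic forms yield
$$\Big\|\sum W_i\zeta_i^2\Big\|_2\le C\{h_2^2+(nh_2)^{-1}\},$$
$$\Big\|\sum W_ie_i\zeta_i\Big\|_2\le C\{h_2(nh_1)^{-1/2}+(nh_2)^{-1}+(n^2h_1h_2)^{-1/2}\}.$$
Both are $o(a)$, uniformly in $p$, $w$ and $\mathcal F$. Hence $R(\hat\Sigma_T)\le(1+o(1))\,a/\sqrt{2\nu+1}$. ∎
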